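Claude

*Autonomous unpublished manuscript*

Article

# Exact Local Minimax Bounds and Trimmed Estimators for Moment Condition Models with Outliers

**Abstract:** We determine how accurately a linear function of the parameter of a moment condition model can be estimated when up to $k=o(n)$ of $n$ observations are replaced by arbitrary values, with $k$ known. The model is strongly identified and has a fixed number of smooth, square integrable moment functions. The true law ranges over a shrinking $\chi^2$ neighbourhood with bounded density ratio, and accuracy is measured by overshoot and undershoot quantiles. For every sequence $k$, the minimax risk is asymptotically equal to the value of a finite-dimensional convex program, in which tail means replace the gross-error sensitivity. A trimmed one-step estimator, requiring no reference distribution, attains this bound in just-identified models and, under a light-tail condition, in over-identified models. Under a weaker tail condition it attains the optimal rate. In over-identified models, neither tail condition can be omitted, whatever the estimator. For polynomial moment functions and Student-type tails, the optimal variance is a step function of $\log k/\log n$, apart from finitely many critical values.

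**Keywords:** moment condition models; robustness; minimax risk; trimming

## 1. Introduction

Let $g:\mathbb R^m\times\Theta\to\mathbb R^l$ be a known function, where $\Theta\subset\mathbb R^d$ and $l\ge d$. The associated moment condition model is the union of the sets of probability measures
$$\mathcal M^1_\theta:=\Big\{Q:\int g(x,\theta)\,dQ(x)=0\Big\},\qquad\theta\in\Theta .$$
The generalized method of moments (GMM) [1], empirical likelihood [2] and the minimum empirical divergence estimators [3] all attain Chamberlain's efficiency bound [4]. Their common influence function is linear in $g$, and so is usually unbounded.

Seeking a trade-off between efficiency and robustness, Toma [5] applied the multidimensional Huber function in the dual form of the divergence. The truncated function is centred and scaled through integrals with respect to the unknown law, and its implementation was left open. This raises a more basic question. If the data contain $k$ outliers and no reference law is available, what is the best possible accuracy, and which estimator attains it?

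Partial answers are known. Ronchetti and Trojani [6] obtain bounded influence relative to a reference distribution. Kitamura, Otsu and Evdokimov [7] prove minimax optimality on Hellinger balls of radius $O(n^{-1/2})$, which allow only a stochastically bounded number of gross outliers. Čížek [8] studies trimmed moments. Rohatgi and Syrgkanis [9] obtain errors of order $\sqrt{k/n}$. Forneron [10] recovers the outlier-free limit law, under higher moment assumptions and restrictions on $k$. For a mean, trimming is minimax up to constants [11,12]. Without outliers, Dang, Lee, Song and Valiant [13] give bounds for each individual law, again up to constants, and van Parys and Zwart [14] find sharp constants over moment classes. None of these results gives an efficiency bound for a growing number of outliers.

We obtain such a bound for smooth, strongly identified models with finite second moments, for every known $k=o(n)$. Consider the estimation of $v^\top\theta$ near a law $P_0\in\mathcal M^1_{\theta_0}$, and let $G$ be the expected Jacobian of $g$. For the local neighbourhoods and the quantile risk of Section 2, the minimax risk is asymptotically equal to
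$$\min_{a:\,G^\top a=v}\Big\{\frac{z\,\sigma(a)}{\sqrt n}+\frac kn\,W(a)\Big\}.\tag{1}$$
Here $z$ is a normal quantile and $\sigma(a)$ is the standard deviation of $a^\top g(X,\theta_0)$. The quantity $W(a)$ is the distance between the means of its upper and lower tails, taken at a specified level of order $k/n$. We construct an estimator that attains (1) without knowing $P_0$ when $l=d$, and under tail conditions when $l>d$. We also prove that, when $l>d$, this is impossible without tail conditions.

Several ideas are borrowed. The overshoot and undershoot criterion is due to Huber [15], and its asymptotic theory for parametric models is developed in [16]. The duality between bias–variance optimization and two-point testing appears in Donoho [17] and, for GMM with a prescribed set of $O(n^{-1/2})$ biases, in Armstrong and Kolesár [18]. In our problem the bias is generated by the outliers and the unknown tails, and may be of larger order. Tail means also occur in the bounds of Horowitz and Manski [19] and in the diagnostic of Broderick, Giordano and Meager [20].

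Section 2 formulates the minimax problem. Section 3 defines the estimator and states the results. All proofs are in Appendix A.

## 2. Tail Ranges and Contaminated Samples

### 2.1. Tail Ranges

We write $Pf:=\int f\,dP$, $g_\theta:=g(\cdot,\theta)$ and $g_0:=g_{\theta_0}$, and denote the $l\times d$ Jacobian by $\dot g_\theta$. For a fixed $P_0\in\mathcal M^1_{\theta_0}$, let
$$G:=P_0\dot g_{\theta_0},\qquad\Omega:=P_0g_0g_0^\top,\qquad\sigma(a):=(a^\top\Omega a)^{1/2}.$$

For a probability measure $P$, an integrable $f$ and $0<u<1$, put $t^P_u(f):=\inf\{t\ge0:P(f>t)\le u\}$. The tail integral of $f$ has the standard representations (see [21])
$$I^P_u(f):=\int_0^ut^P_y(f)\,dy=\max_{0\le e\le1,\ Pe\le u}P(ef)=\min_{t\ge0}\{ut+P(f-t)_+\}.\tag{2}$$
The minimum is attained at $t^P_u(f)$, and $I_u^P$ is monotone and sublinear in $f$. We set $I_0^P:=0$ and omit the superscript when $P=P_0$. Define
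$$R_u(a):=t_u(a^\top g_0)+t_u(-a^\top g_0),\qquad W_u(a):=\frac{I_u(a^\top g_0)+I_u(-a^\top g_0)}u .$$
We call $W_u(a)$ the *tail range*. It is the average of $R_y(a)$ over $0<y<u$. As $u\downarrow0$, it increases to
$$\operatorname{osc}(a):=\operatorname{ess\,sup}a^\top g_0-\operatorname{ess\,inf}a^\top g_0 .$$
The regularity of the tails is measured by
$$\kappa:=\limsup_{u\downarrow0}\ \sup_{a\ne0}\frac{W_u(a)}{W_{2u}(a)}\in[1,2].$$
Light tails typically give $\kappa=1$, and a scalar Pareto tail of index $\nu$ gives $\kappa=2^{1/\nu}$. The condition $\kappa<2$ excludes only the largest possible value.

### 2.2. The Local Minimax Problem

Fix $v\in\mathbb R^d\setminus\{0\}$ and $\alpha\in(0,1/2)$, and let $z:=\Phi^{-1}(1-\alpha)$, with $\Phi$ the standard normal distribution function. Fix also $\Lambda>1$ and $L\ge5\Lambda+z^2$. Throughout, $k=k_n\ge0$ is a known integer sequence with $k/n\to0$.

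Let $\mathcal N_n$ be the set of pairs $(Q,\theta)$ such that $Q\in\mathcal M^1_\theta$ has a density $q=dQ/dP_0$ satisfying
$$P_0(q-1)^2\le L\,\frac{k+1}n,\qquad q\le\Lambda .\tag{3}$$
The first condition defines a $\chi^2$ ball on the scale of the problem. The second prevents $Q$ from having much heavier tails than $P_0$, and was used with $\Lambda=2$ in [13]. Some restriction on tails is unavoidable [22].

Let $X_1,\dots,X_n$ be i.i.d. with law $Q$. We observe a *contamination* $Y_1,\dots,Y_n$, that is, a possibly randomized function of the whole sample with $Y_i\ne X_i$ for at most $k$ indices. For an estimator $T=T(Y_1,\dots,Y_n)$, define
$$r_n^\pm(T):=\inf\big\{r\ge0:\ \sup\Pr\big(\pm(T-v^\top\theta)>r\big)\le\alpha\big\},\qquad r_n(T):=\frac{r_n^+(T)+r_n^-(T)}2 .$$
The supremum is over $\mathcal N_n$ and all contaminations. Thus $r_n(T)$ is the half-length of the shortest fixed interval around $T$ that misses the target on each side with probability at most $\alpha$. The criterion $\max(r_n^+,r_n^-)$ of [15] has the same minimax value, since a constant may be added to $T$.

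The precise form of (1) is
$$B_n(a):=\frac kn\,W_{2k/(\Lambda n)}(a),\qquad F_n(a):=\frac{z\sigma(a)}{\sqrt n}+B_n(a),\qquad\rho_n:=\min_{G^\top a=v}F_n(a),$$
with $B_n:=0$ when $k=0$. Note that $\rho_n$ does not involve $L$. Its order does not depend on $\Lambda$, and when $\kappa=1$ neither does its leading constant.

## 3. Optimal Robust Estimators for Moment Condition Models

### 3.1. Definition of the Estimator

Let $n>6k$. For a real function $f$, let $\mathrm{TM}(f)$ be $1/n$ times the sum of the values $f(Y_i)$ that remain after deleting the $k$ largest and the $k$ smallest. For vectors and matrices, $\mathrm{TM}$ acts on each entry. Define the preliminary estimators
$$\tilde\theta\in\arg\min_{\theta\in\Theta}\|\mathrm{TM}(g_\theta)\|,\qquad\hat G:=\mathrm{TM}(\dot g_{\tilde\theta}),\qquad\hat\Omega:=\mathrm{TM}(g_{\tilde\theta}g_{\tilde\theta}^\top).$$
The extreme observations cannot be trusted, so we measure the tails slightly further in. Let $U(a)$ be $2k/n$ times the positive part of the $3k$-th largest of the values $a^\top g(Y_i,\tilde\theta)$, with $U:=0$ if $k=0$. Put
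$$\hat B(a):=\frac{U(a)+U(-a)}2,\qquad\hat F(a):=z\sqrt{\frac{a^\top\hat\Omega a}n}+\hat B(a),\qquad\hat a\in\arg\min_{\hat G^\top a=v}\hat F(a).$$
With $T(a):=v^\top\tilde\theta-\mathrm{TM}(a^\top g_{\tilde\theta})$, our estimator is
$$\hat T_n:=\begin{cases}T(\hat a),&l=d,\\ T(\hat a)-\tfrac12\{U(\hat a)-U(-\hat a)\},&l>d.\end{cases}\tag{4}$$
Minimizers are chosen measurably. If $\hat\Omega$ is not positive definite or $\hat G$ has rank below $d$, we set $\hat T_n:=v^\top\tilde\theta$.

**Remark 1.** In the final step, the moment functions are combined first and trimmed afterwards. The estimator does not depend on $P_0$, $\Lambda$ or $L$.

### 3.2. Asymptotic Properties

**Assumption 1.**

(a) $\Theta$ is compact and convex, and the interior point $\theta_0$ is the only solution of $P_0g_\theta=0$.

(b) For each $x$, the map $\theta\mapsto g(x,\theta)$ is continuously differentiable. There is a function $b$ with $P_0b^2<\infty$ such that $\|g_\theta\|\le b$, $\|\dot g_\theta\|\le b$ and $\|\dot g_\theta-\dot g_{\theta'}\|\le b\|\theta-\theta'\|$ for all $\theta,\theta'$.

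(c) $G$ has rank $d$, and $\Omega$ is positive definite.

We say that $(k_n)$ *selects* a subspace $S\subset\mathbb R^l$ if $\sqrt nB_n(a)\to0$ for each $a\in S$ and, for some $K_n\to\infty$, $\sqrt nB_n(a)\ge K_n\operatorname{dist}(a,S)$ for all $a$. Let
$$\sigma_S:=\min\{\sigma(a):a\in S,\ G^\top a=v\},\qquad\min\emptyset:=\infty .$$
Then $\sigma_S^2$ is Chamberlain's bound for the model that retains only the moment functions $a^\top g$ with $a\in S$.

**Theorem 1.** *Under Assumption 1, for every sequence $k=o(n)$,*
$$\inf_Tr_n(T)=(1+o(1))\,\rho_n ,$$
*where the infimum is over all estimators, including those that depend on $P_0$. If $(k_n)$ selects $S$, then $\sqrt n\rho_n\to z\sigma_S$.*

**Theorem 2.** *Under Assumption 1, for every sequence $k=o(n)$, the estimator (4) has the following properties.*

*(a) If $l=d$, then $r_n(\hat T_n)/\rho_n\to1$.*

*(b) If $\kappa=1$, then $r_n(\hat T_n)/\rho_n\to1$.*

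*(c) If $\kappa<2$, then $r_n(\hat T_n)=O(\rho_n)$. If in addition $(k_n)$ selects $S$ and $\sigma_S<\infty$, then $r_n(\hat T_n)/\rho_n\to1$, and*
$$\sqrt n(\hat T_n-v^\top\theta_n)\to N(0,\sigma_S^2)$$
*in distribution, for all $(Q_n,\theta_n)\in\mathcal N_n$ and all contaminations.*

Restrictions such as those in (b) and (c) are needed by every estimator that does not know $P_0$.

**Theorem 3.** *Let $g(x,\theta)=(x_1-\theta,x_2-\theta)^\top$, $\Theta=[-1,2]$ and $v=1$. Let $k=o(n)$, and let $(T_n)$ be any sequence of estimators not depending on $P_0$.*

*(a) If $k\to\infty$, there is a $P_0$ satisfying Assumption 1 for which $\limsup r_n(T_n)/\rho_n=\infty$.*

*(b) If $k\ge n^\gamma$ for some $\gamma>0$, then for every $C<\infty$ there is a $P_0$ satisfying Assumption 1, with $\kappa<2$, for which $\limsup r_n(T_n)/\rho_n>C$.*

Thus a single over-identifying restriction can destroy the adaptivity of Theorem 2 (a). Outliers can imitate a heavy tail and so conceal which moment condition is reliable.

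### 3.3. Efficiency and Robustness

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(a) If $k$ is bounded, then $\sqrt n\rho_n\to z\{v^\top(G^\top\Omega^{-1}G)^{-1}v\}^{1/2}$.*

*(b) If $k/\sqrt n\to r\in(0,\infty)$, then*
$$\sqrt n\rho_n\to\inf_{G^\top a=v}\{z\sigma(a)+r\operatorname{osc}(a)\}.$$
*This limit is finite if and only if some $a^\top g_0$ with $G^\top a=v$ is essentially bounded.*

**Remark 2.** In parametric models, bounded influence is the means of obtaining root-$n$ accuracy against order $\sqrt n$ outliers [16]. By (b), no truncation gives this guarantee over $\mathcal N_n$ unless a suitable combination of the moment functions is already bounded. The bounded influence functions in [5] are computed with the centring held fixed at $P_0$. That centring need not remain valid at neighbouring laws of the model.

Between the two cases of Corollary 1, efficiency can be lost in steps.

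**Proposition 1.** *Suppose that Assumption 1 holds and the components of $g_0$ are polynomials in $x$ of degree at most $D$.*

*(a) If $P_0$ has a log-concave density, then $\kappa=1$.*

*(b) Suppose that $P_0$ has a density between two positive multiples of $(1+\|x\|)^{-m-\nu}$, with $\nu>2D$. Then $\kappa<2$ and, uniformly in $a$ and small $u$,*
$$W_u(a)\asymp\sum_{j=0}^Du^{-j/\nu}\|f_j\|.\tag{5}$$
*Here $f_j$ is the homogeneous part of degree $j$ of $a^\top g_0$, and $\|f_j\|$ is its supremum norm on the unit sphere. Put $\gamma_j:=(\nu-2j)/(2\nu-2j)$. If $k=\lfloor n^\gamma\rfloor$ with $\gamma\in(0,1)\setminus\{\gamma_0,\dots,\gamma_D\}$, then $(k_n)$ selects*
$$S=\{a:\ f_j=0\text{ whenever }\gamma_j<\gamma\}.$$

For example, take $g(x,\theta)=(x-\theta,(x-\theta)^2-1)^\top$, $v=1$ and $\nu=6$, with central moments $\mu_3\neq0$ and $\mu_4$. There are three regimes.

- For $\gamma<1/4$, the optimal variance is Chamberlain's bound $1-\mu_3^2/(\mu_4-1)$.
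- For $1/4<\gamma<2/5$, it is $1$. No estimator can profit from the second moment condition, although that condition is correct.
- For $\gamma>2/5$, the minimax risk has order $(k/n)^{5/6}$.

The estimator (4) attains the first two variances and the last rate.

## 4. Conclusions

For smooth, strongly identified moment condition models, the local trade-off between efficiency and robustness is given exactly by (1). The tail range plays the part of the gross-error sensitivity, and it remains finite for unbounded moment functions. Trimming a data-driven combination of the moment functions attains the bound under the conditions of Theorem 2, and Theorem 3 shows that such conditions are necessary in general. The results concern fixed $l$ and $d$ and a known bound $k$. We have not studied numerical methods for the minimizations in Section 3.1, which need not be convex.

## Appendix A

Throughout, $n$ is large, and $c,C$ denote positive constants. Put
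$$s:=2k/n,\qquad u_n:=s/\Lambda,\qquad\delta:=(s+n^{-1/2})^{1/2},\qquad J(a):=\Lambda I_{u_n}(a^\top g_0).$$
Then $2B_n(a)=J(a)+J(-a)$. By the last form in (2), $I^Q_s(a^\top g_0)\le J(a)$ whenever $Q\le\Lambda P_0$.

The Cauchy–Schwarz inequality gives $I_u(b)\le\{uI_u(b^2)\}^{1/2}=o(\sqrt u)$. Also, $P_0(a^\top g_0)_+$ is continuous and positive on the unit sphere. Since second moments are bounded there, $P_0(a^\top g_0>c)>c$ for some $c>0$ and all unit vectors $a$. Hence, uniformly in $a$,
$$c\,\delta^2\|a\|\le F_n(a)\le o(\delta)\|a\|.\tag{A1}$$
In particular, remainders of size $o(\delta^2)\|a\|$ are negligible relative to $F_n(a)$.

**Lemma A1.** *Let $a^*$ attain $\rho_n$, and let $w:=a^*/\sigma(a^*)$. There are $\mu\in\mathbb R^d$ and functions $0\le e_\pm\le1$ with $P_0e_\pm=u_n$ such that*
$$G\mu=\frac z{\sqrt n}\Omega w+\frac\Lambda2P_0[(e_+-e_-)g_0],\qquad v^\top\mu=\rho_n .\tag{A2}$$
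*Moreover, $\|\mu\|=O(n^{-1/2})+o(\sqrt s)=o(\delta)$ and, for every $a$,*
$$\frac{z^2}n\,\sigma\big(a-\sigma(a)w\big)^2\le2F_n(a)\{F_n(a)-a^\top G\mu\}.\tag{A3}$$

**Proof.** The function $F_n$ is a norm, so some subgradient at the constrained minimizer has the form $G\mu$. By (2), $a\mapsto I_{u_n}(a^\top g_0)$ is the support function of the compact convex set $\{P_0(eg_0):0\le e\le1,\ P_0e\le u_n\}$. The sum rule for subgradients gives the first identity, with $e_\pm$ attaining $I_{u_n}(\pm a^{*\top}g_0)$. These maximizers use the full mass $u_n$, because $P_0(\pm a^{*\top}g_0>0)>u_n$.

Homogeneity gives $v^\top\mu=a^{*\top}G\mu=F_n(a^*)$. The bound on $\mu$ follows from (A2) and the rank of $G$. Finally, (A2) implies
$$a^\top G\mu\le F_n(a)-zn^{-1/2}\{\sigma(a)-a^\top\Omega w\},$$
while $\sigma(a-\sigma(a)w)^2=2\sigma(a)\{\sigma(a)-a^\top\Omega w\}$. Together these give (A3). $\square$

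Stochastic orders below refer to an arbitrary sequence $(Q_n,\theta_n)\in\mathcal N_n$ with arbitrary contaminations, so the conclusions hold uniformly. We write $P_n$ for the empirical measure of the uncontaminated sample and put $Z_n:=\sqrt nP_ng_{\theta_n}$.

**Lemma A2.** *(i) $\theta_n-\theta_0=O(\delta)$, $\tilde\theta-\theta_n=o_P(\delta)$, $\hat G-G=O_P(\delta)$, $\hat\Omega-\Omega=o_P(1)$, and $Z_n\to N(0,\Omega)$ in distribution.*

*(ii) For $j=1,2,3$,*
$$\sup_{\|a\|=1}\big|I^{P_n}_{js}(a^\top g_{\tilde\theta})-I^{Q_n}_{js}(a^\top g_0)\big|=o_P(\delta^2).$$

*(iii) If $a_n$ is random and $\|v-\hat G^\top a_n\|=O_P(\delta)\|a_n\|$, then*
$$T(a_n)-v^\top\theta_n=-\frac{a_n^\top Z_n}{\sqrt n}+E_n+o_P(F_n(a_n)),\qquad-J(-a_n)\le E_n\le J(a_n).\tag{A4}$$

**Proof.** Replacing $k$ observations moves each order statistic by at most $k$ ranks (compare [12], Proposition 3.3.2). Hence, for every $f$,
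$$-I_s^{P_n}(-f)\le P_nf-\mathrm{TM}(f)\le I_s^{P_n}(f).\tag{A5}$$
For each $t\geq0$, the expectation of $I^{P_n}_{3s}(b^2)$ is at most $3st+\Lambda P_0(b^2-t)_+$. Therefore
$$I^{P_n}_{3s}(b^2)=o_P(1),\qquad I^{P_n}_{3s}(b)=o_P(\delta).\tag{A6}$$

(i) By (3), $(Q_n-P_0)g_\theta$ and $(Q_n-P_0)\dot g_\theta$ are $O(\delta)$, uniformly in $\theta$. Assumption 1 gives $\|P_0g_\theta\|\ge c\|\theta-\theta_0\|$, so $\theta_n-\theta_0=O(\delta)$. We also have $\|Q_ng_\theta\|\ge c\|\theta-\theta_n\|$ on $\Theta$. Near $\theta_0$ this follows from the convergence of the Jacobians, and elsewhere from that of the moments.

The classes $\{g_\theta\}$ and $\{\dot g_\theta\}$ are Lipschitz in $\theta$, with $Q_nb^2\le\Lambda P_0b^2$. Thus $P_n-Q_n$ is uniformly $O_P(n^{-1/2})$ on them ([23], Example 19.7 and Corollary 19.35). By (A5) and (A6),
$$\sup_\theta\|\mathrm{TM}(g_\theta)-Q_ng_\theta\|=o_P(\delta),$$
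which gives $\tilde\theta-\theta_n=o_P(\delta)$. Likewise,
$$\hat G=P_n\dot g_{\tilde\theta}+o_P(\delta)=G+O_P(\delta),\qquad\hat\Omega=P_ng_0g_0^\top+o_P(1).$$
The function $b^2$ is uniformly integrable under the $Q_n$, and $dQ_n/dP_0\to1$ boundedly in probability. The weak law of large numbers and Lindeberg's theorem give the remaining claims.

(ii) Replacing $\tilde\theta$ by $\theta_0$ changes the first term by at most $\|\tilde\theta-\theta_0\|I^{P_n}_{3s}(b)=o_P(\delta^2)$. For $f=a^\top g_0$, the last form in (2) gives
$$|I_{js}^{P_n}(f)-I_{js}^{Q_n}(f)|\le\max_t|(P_n-Q_n)(f-t)_+|,$$
where $t$ takes the two values $t^{P_n}_{js}(f)$ and $t^{Q_n}_{js}(f)$. Half-spaces form a Vapnik–Chervonenkis (VC) class, so both values satisfy $Q_n(f>t)=o_P(1)$, uniformly in $a$. By uniform integrability, $Q_n(f-t)_+^2=o_P(1)$, again uniformly.

The class $\{(a^\top g_0-t)_+:\|a\|\le1,\ t\ge0\}$ is VC-subgraph, contains zero, and has a uniformly square integrable envelope. Its empirical process is therefore asymptotically equicontinuous, uniformly over $Q\le\Lambda P_0$ ([24], Theorems 2.8.2 and 2.8.3). The last display is thus uniformly $o_P(n^{-1/2})$.

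(iii) Taylor's formula and the proof of (i) give
$$P_ng_{\tilde\theta}=n^{-1/2}Z_n+\hat G(\tilde\theta-\theta_n)+o_P(\delta^2).$$
Also, $(v-\hat G^\top a_n)^\top(\tilde\theta-\theta_n)=o_P(\delta^2)\|a_n\|$. Now apply (A5) to $a_n^\top g_{\tilde\theta}$, followed by (ii), the bound $I_s^{Q_n}(a^\top g_0)\le J(a)$, and (A1). $\square$

**Proof of Theorem 1.** *Upper bound.* Apply (A4) to $a^*$. For $\eta>0$ and either sign, the probability of
$$\pm\{T(a^*)-v^\top\theta_n\}>(1+\eta)\frac{z\sigma(a^*)}{\sqrt n}+J(\pm a^*)+\eta\rho_n$$
is at most $\Phi(-(1+\eta)z)+o(1)<\alpha$. Averaging the two thresholds gives $r_n(T(a^*))\le(1+2\eta)\rho_n$.

*Lower bound.* By passing to subsequences, we may suppose that $k$ is bounded or tends to infinity. If $k$ is bounded, then $B_n(a)=o(n^{-1/2})\|a\|$, and setting $k=0$ can only reduce the risk. It therefore suffices to treat $k\equiv0$, with $e_\pm=0$, and $k\to\infty$.

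*Step 1: two laws in the model.* Fix $\eta\in(0,1)$ and put $\lambda:=1-\eta$. Choose a bounded $\mathbb R^l$-valued function $\psi$ with
$$P_0\psi=0,\qquad P_0g_0\psi^\top=\mathrm{Id},\qquad P_0\psi\psi^\top\preceq(1+\eta)\Omega^{-1}.$$
To obtain it, centre $g_0\mathbf 1_{\{\|g_0\|\le M\}}$ and multiply by the inverse of $P_0[g_0g_0^\top\mathbf 1_{\{\|g_0\|\le M\}}]$, for a large $M$. Write $\bar\psi:=(1,\psi^\top)^\top$ and $\bar g_\theta:=(1,g_\theta^\top)^\top$. With $e:=\max(e_+,e_-)$, set
$$\theta_\pm:=\theta_0\pm\lambda\mu,\qquad q_\pm:=(1-e)(1+h_\pm)+\lambda\Lambda e_\mp,\qquad h_\pm:=\bar\psi^\top\xi_\pm .$$
The requirements $P_0q_\pm=1$ and $P_0(q_\pm g_{\theta_\pm})=0$ form a linear system $A_\pm\xi_\pm=y_\pm$, where
$$A_\pm=P_0[(1-e)\bar g_{\theta_\pm}\bar\psi^\top]=\mathrm{Id}+o(\delta),$$
$$y_\pm=\begin{pmatrix}P_0e-\lambda s\\ \mp\lambda G\mu+P_0[(e-\lambda\Lambda e_\mp)g_0]\end{pmatrix}+o(\delta^2).$$
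Here we used $\|\mu\|=o(\delta)$ and $P_0(eb)=o(\delta)$. Since $y_\pm=o(\delta)$, the system has a solution $\xi_\pm=y_\pm+o(\delta^2)$. Thus $\sup|h_\pm|\to0$, and so $0\le q_\pm\le\Lambda$. By (A2), uniformly in $x$,
$$h_--h_+=\frac{2\lambda z}{\sqrt n}\,w^\top\Omega\psi+o(\delta^2).\tag{A7}$$

Next, $|q_\pm-1|\le\Lambda e+|h_\pm|$ and $P_0(\Lambda e)^2\le4\Lambda k/n$. If $k\to\infty$, then $\xi_\pm=o(\sqrt s)$. If $k=0$, then $nP_0h_\pm^2\le\lambda^2(1+\eta)z^2+o(1)<z^2$. In both cases (3) holds. The laws $Q_\pm$ with densities $q_\pm$ therefore satisfy $(Q_\pm,\theta_\pm)\in\mathcal N_n$.

*Step 2: contamination.* Let $\phi$ be the leading term of (A7) minus the constant that makes $P_0[(1-e)\phi]=0$. This constant is $O(s/\sqrt n)$. Then $\zeta:=h_--h_+-\phi$ satisfies $\sup|\zeta|=o(\delta^2)$. It also satisfies $P_0[(1-e)\zeta]=0$, because $P_0q_+=P_0q_-$ and $P_0e_+=P_0e_-$. With $\pi:=s/\delta^2$, define the probability densities
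$$p_\pm:=(1-e)\big(1+h_\pm\pm\tfrac12\pi\zeta\big)+\tfrac12\lambda\Lambda(e_++e_-).$$
If $k=0$, then $p_\pm=q_\pm$. Otherwise,
$$\tfrac12P_0|p_\pm-q_\pm|\le(\lambda+o(1))\,k/n .$$
Couple each observation from $Q_\pm$ maximally with one from $p_\pm\,dP_0$. Since $k\to\infty$, at most $k$ pairs differ with probability tending to one. Making the replacements only on this event defines a contamination. Its law is within $o(1)$, in total variation, of that of an i.i.d. sample from $p_\pm\,dP_0$.

*Step 3: testing.* We have $p_--p_+=(1-e)\{\phi+(1-\pi)\zeta\}$ and $\sup|(1-\pi)\zeta|=o(n^{-1/2})$. Hence $\ell:=p_-/p_+-1$ is uniformly $O(n^{-1/2})$, has mean zero under $p_+$, and satisfies
$$nP_0(p_+\ell^2)\le4\lambda^2(1+\eta)z^2+o(1).$$
Along a further subsequence, the left side tends to $4z_1^2$ with $0\le z_1<z$. By Taylor's formula and Lindeberg's theorem, the log-likelihood ratio tends to $N(-2z_1^2,4z_1^2)$ under $p_+$ and to $N(2z_1^2,4z_1^2)$ under $p_-$. By the Neyman–Pearson lemma, every test between the two contaminated samples has error probabilities summing to at least $2\Phi(-z_1)-o(1)>2\alpha$.

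Suppose that $r_n^+(T)+r_n^-(T)<v^\top(\theta_+-\theta_-)=2\lambda\rho_n$. Comparing $T$ with a threshold strictly between $v^\top\theta_-+r_n^+(T)$ and $v^\top\theta_+-r_n^-(T)$ gives a test with both errors at most $\alpha$, a contradiction. Hence $\inf_Tr_n(T)\ge(1-\eta)\rho_n$.

*Selected subspaces.* Evaluating $F_n$ on $S$ gives $\limsup\sqrt n\rho_n\le z\sigma_S$. Along any subsequence on which $\sqrt n\rho_n$ is bounded, $a^*$ is bounded and $\operatorname{dist}(a^*,S)\to0$. Its limit points lie in $S$ and satisfy $G^\top a=v$. Thus $\liminf\sqrt n\rho_n\ge z\sigma_S$. $\square$

**Proof of Theorem 2.** By Theorem 1, only upper bounds on the risk are needed.

(a) Here $a^*=(G^\top)^{-1}v$ is fixed and $\hat a=a^*+O_P(\delta)$. By sublinearity and (A1), $J(\pm\hat a)=J(\pm a^*)+o_P(\rho_n)$. Also, $\hat a^\top Z_n=a^{*\top}Z_n+o_P(1)$. The upper bound proved for $T(a^*)$ therefore holds for $T(\hat a)$.

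For (b) and (c), we first compare $\hat B$ with $B_n$. We may take $k\ge1$, since both vanish otherwise. The $3k$-th largest contaminated value lies between the $4k$-th and the $2k$-th largest uncontaminated values. With $f=a^\top g_{\tilde\theta}$, this gives
$$I^{P_n}_{3s}(f)-I^{P_n}_{2s}(f)\le U(a)\le I^{P_n}_s(f).$$
By (3), $|Q_n(A)-P_0(A)|\le\{LsP_0(A)\}^{1/2}$ for every event $A$. So $P_0(A)>4Ls$ implies $Q_n(A)>3s$, and hence $t^{Q_n}_{3s}\ge t_{4Ls}$. Since $I^{Q_n}_{3s}-I^{Q_n}_{2s}\ge s\,t^{Q_n}_{3s}$, Lemma A2 (ii) yields, uniformly in $a$,
$$s\,t_{4Ls}(a^\top g_0)-o_P(\delta^2)\|a\|\le U(a)\le J(a)+o_P(\delta^2)\|a\|.\tag{A8}$$

Fix $\kappa'\in(\kappa,2)$ and an integer $N$ with $2^N\ge4L\Lambda$. For small $u$, monotonicity of $R_u$ gives
$$R_u\ge2W_{2u}-W_u\ge(2/\kappa'-1)W_u .$$
Therefore $R_{4Ls}\ge\beta W_{u_n}$, where $\beta:=(2/\kappa'-1)(\kappa')^{-N}\in(0,1)$. By (A8) and (A1), uniformly in $a$,
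$$\hat B(a)\ge\beta B_n(a)-o_P(F_n(a)),\qquad(\beta-o_P(1))F_n(a)\le\hat F(a)\le(1+o_P(1))F_n(a).\tag{A9}$$

The vector $a':=a^*+\hat G(\hat G^\top\hat G)^{-1}(v-\hat G^\top a^*)$ satisfies $\hat G^\top a'=v$ and $\|a'-a^*\|=O_P(\delta)\|a^*\|$. By (A1), $F_n(a')=(1+o_P(1))\rho_n$. Consequently,
$$\hat F(\hat a)\le(1+o_P(1))\rho_n,\qquad F_n(\hat a)\le(\beta^{-1}+o_P(1))\rho_n .\tag{A10}$$
Now (A4) gives
$$\hat T_n-v^\top\theta_n=-n^{-1/2}\hat a^\top Z_n+\hat E_n+o_P(\rho_n).\tag{A11}$$
If $l=d$, then $\hat E_n=E_n$ and $|\hat E_n|\le2B_n(\hat a)$. If $l>d$, then $\hat E_n=E_n-\{U(\hat a)-U(-\hat a)\}/2$, and (A8) gives
$$\pm\hat E_n\le J(\pm\hat a)+U(\mp\hat a)-\hat B(\hat a)\le2B_n(\hat a)-\hat B(\hat a)+o_P(\rho_n).\tag{A12}$$

(b) By (a), we may assume $l>d$. Since $\kappa=1$, the constant $\beta$ can be taken arbitrarily close to one. Then (A9), (A10) and (A12) give
$$F_n(\hat a)\le(1+o_P(1))\rho_n,\qquad|\hat E_n|\le B_n(\hat a)+o_P(\rho_n).$$
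Moreover, $\hat a^\top G\mu=v^\top\mu+\hat a^\top(G-\hat G)\mu=\rho_n+o_P(\rho_n)$. Hence (A3) implies $n^{-1/2}\|\hat a-\sigma(\hat a)w\|=o_P(\rho_n)$. On the event $\{\mp w^\top Z_n\le(1+\eta)z\}$, we obtain from (A11)
$$\pm(\hat T_n-v^\top\theta_n)\le(1+\eta)F_n(\hat a)+o_P(\rho_n)\le(1+\eta+o_P(1))\rho_n .$$
The vector $w$ is deterministic with $\sigma(w)=1$, so the complementary event has limiting probability below $\alpha$. Thus $r_n^\pm(\hat T_n)\le(1+2\eta)\rho_n$ for large $n$.

(c) By (A10)–(A12), the error is $O_P(\rho_n)$ along every sequence of laws and contaminations. This proves $r_n(\hat T_n)=O(\rho_n)$.

Suppose that $S$ is selected and $\sigma_S<\infty$, with unique minimizer $a_S$. Then $\sqrt n\rho_n\to z\sigma_S$. By (A10), $\hat a=O_P(1)$ and $\operatorname{dist}(\hat a,S)=o_P(1)$. Since also $G^\top\hat a=v+o_P(1)$, we have $\sigma(\hat a)\ge\sigma_S-o_P(1)$. The first inequality in (A10) now forces $\hat a\to a_S$ in probability and $\hat B(\hat a)=o_P(n^{-1/2})$. By (A9), $B_n(\hat a)=o_P(n^{-1/2})$ as well. Therefore (A11) becomes
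$$\sqrt n(\hat T_n-v^\top\theta_n)=-a_S^\top Z_n+o_P(1),$$
which gives both remaining claims. $\square$

**Proof of Theorem 3.** Let $V$ have the standard bivariate Student law with $\nu>2$ degrees of freedom. For (b), choose $\nu$ so close to $2$ that $n^{-1/2}=o((k/n)^{1-1/\nu})$. For a sequence $n_1<n_2<\cdots$, put $\varepsilon_j:=k_{n_j}/(2n_j)$ and $\Delta_j:=\varepsilon_jH_j$, where $H_0:=0$ and
$$H_j:=j^{-1}\varepsilon_j^{-1/2}\ \text{ in case (a)},\qquad H_j:=K\varepsilon_j^{-1/\nu}\ \text{ in case (b)},$$
with $K$ a large constant. Choose the $n_j$ inductively, increasing so fast that:

- $H_j$ increases, $\varepsilon_1\le1/4$ and $\varepsilon_{j+1}\le\varepsilon_j/2$;
- $\Delta:=\sum_j\Delta_j\le1$ and $\sum_j\varepsilon_jH_j^2<\infty$;
- $\varepsilon_jH_{j-1}+\sum_{i>j}\Delta_i=o(\varepsilon_j^{1-1/\nu})$;
- in case (a), $\varepsilon_j^{1-1/\nu}+n_j^{-1/2}=o(\Delta_j)$, which is possible because $k\to\infty$.

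Let $N$ be independent of $V$, with $\Pr(N=j)=\varepsilon_j$ for $j\ge1$ and the remaining mass at zero. For a binary sequence $\omega$, let $P_\omega$ be the law of
$$X=V+H_N(\omega_N,\ \omega_N-1)^\top+(0,\Delta)^\top .$$
Both coordinates have mean $\theta(\omega):=\sum_{j\geq1}\omega_j\Delta_j\in[0,1]$, and $P_\omega$ satisfies Assumption 1.

One coordinate is unaffected by the $j$-th jump. After centring, its absolute value is at most $\|V\|+1+H_{j-1}+\sum_{i>j}H_i\mathbf 1_{\{N=i\}}$. Using only this coordinate in the definition of $\rho_n$ gives, uniformly in $\omega$,
$$\rho_{n_j}\le(C_0+o(1))\,\varepsilon_j^{1-1/\nu}+O(n_j^{-1/2}),\tag{A13}$$
where $C_0$ depends only on $\nu$ and $\Lambda$.

Let $\omega$ and $\omega'$ differ only in that $\omega_j=1$ and $\omega'_j=0$, and take $n=n_j$. In a sample from $P_\omega$, subtract $H_j(1,1)^\top$ from the observations with $N=j$, provided that there are at most $k$ of them. This is a randomized contamination, since the labels can be drawn from their conditional law given the sample. Its law is within $o(1)$ of $P_{\omega'}^n$ in total variation, uniformly in $\omega$. As $\theta(\omega)-\theta(\omega')=\Delta_j$,
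$$\Pr{}_{\omega,\text{ contaminated}}\big(T_n<\theta(\omega)-\Delta_j/3\big)+\Pr{}_{\omega'}\big(T_n>\theta(\omega')+\Delta_j/3\big)\ge1-o(1)>2\alpha .$$
One of these probabilities exceeds $\alpha$, and $r_{n_j}(T_{n_j})\ge\Delta_j/6$ at the corresponding law. Under the fair coin-tossing measure, the set of $\omega$ so obtained has measure at least $1/2$ for each large $j$. By the reverse Fatou lemma, some $\omega$ belongs to infinitely many of these sets. For $P_0=P_\omega$, (A13) shows that $\limsup r_n(T_n)/\rho_n$ is infinite in case (a), and at least $K/(6C_0)$ in case (b).

It remains to check that $\kappa<2$ in case (b). We have $\Pr(H_N>t)\le2(K/t)^\nu$ and $\Pr(N=0)\ge1/2$. Hence $P_0(a^\top g_0>t)\asymp t^{-\nu}$ for large $t$, uniformly over unit vectors $a$. This gives $W_u\le CR_{2u}$ for small $u$. Since $2W_{2u}\ge W_u+R_{2u}$, for any law we have
$$W_u\le CR_{2u}\ \text{ for all small }u\quad\Longrightarrow\quad\kappa\le\frac{2C}{C+1}<2.\tag{A14}$$
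$\square$

**Proof of Corollary 1.** In (a), $B_n(a)=o(n^{-1/2})\|a\|$, so $\mathbb R^l$ is selected and Theorem 1 applies. In (b), the upper bound follows from $W_u\le\operatorname{osc}$. Suppose that $\sqrt n\rho_n$ has a finite limit along a subsequence. Then $a^*\to a$ along a further subsequence, with $G^\top a=v$. For each fixed $u$, monotonicity of the tail range shows that this limit is at least $z\sigma(a)+rW_u(a)$. Let $u\downarrow0$. $\square$

**Proof of Proposition 1.** Write $f:=a^\top g_0$, with $a\neq0$.

(a) We use the following consequence of the dilation inequality of [25] and the Remez inequality (see [26]). If $P_0$ has a log-concave density and $p$ is a polynomial of degree at most $D$, then
$$P_0\big(|p|>t\,\mathcal T_D(2y-1)\big)\le P_0(|p|>t)^y\qquad(t>0,\ y\ge1),$$
where $\mathcal T_D$ is the Chebyshev polynomial. Take $p:=f-\{t_{2u}(f)-t_{2u}(-f)\}/2$ and $t:=R_{2u}(a)/2$, so that $P_0(|p|>t)\le4u$. By (2),
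$$uW_u(a)\le uR_{2u}(a)+P_0(|p|-t)_+\le uR_{2u}(a)+t\int_1^\infty(4u)^y\,d\mathcal T_D(2y-1).$$
The integral is $o(u)$ by dominated convergence. Thus (A14) applies with every $C>1$, and $\kappa=1$.

(b) Put $y:=u^{-1/\nu}$ and $A:=\sum_jy^j\|f_j\|$. Then $|f(x)|\le A\max(1,\|x\|/y)^D$. The upper bound on the density gives $I_u(|f|)\le CuA$, so $W_u(a)\le CA$.

For the converse, fix a small $\epsilon>0$. When $\epsilon y\ge1$, any subset of the ball $\{\|x\|\le\epsilon y\}$ with at least half its volume has probability at least $c\epsilon^{-\nu}u$. Choose $\epsilon$ so that this exceeds $4u$. By compactness of the unit sphere in the space of polynomials of degree at most $D$, applied to $x\mapsto f(yx)$, we have $|f|\ge c'A$ on at least half of this ball, with $c'>0$ independent of $a$ and $u$. Hence one of $P_0(\pm f\ge c'A)$ exceeds $2u$, and
$$W_u(a)\ge R_{2u}(a)\ge c'A .$$
This proves (5), and (A14) gives $\kappa<2$. Finally,
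$$\sqrt nB_n(a)\asymp\sum_{j=0}^Dn^{1/2-(1-\gamma)(1-j/\nu)}\|f_j\|.$$
The $j$-th exponent has the sign of $\gamma-\gamma_j$. The seminorm $\sum_{j:\gamma_j<\gamma}\|f_j\|$ has kernel $S$, so it is equivalent to $\operatorname{dist}(a,S)$. Therefore $S$ is selected. $\square$

## References

1. Hansen, L.P. Large sample properties of generalized method of moments estimators. *Econometrica* **1982**, *50*, 1029–1054.
2. Qin, J.; Lawless, J. Empirical likelihood and general estimating equations. *Ann. Stat.* **1994**, *22*, 300–325.
3. Broniatowski, M.; Keziou, A. Divergences and duality for estimation and test under moment condition models. *J. Stat. Plan. Inference* **2012**, *142*, 2554–2573.
4. Chamberlain, G. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econom.* **1987**, *34*, 305–334.
5. Toma, A. Robust Z-estimators for semiparametric moment condition models. *Entropy* **2023**, *25*, 1013.
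6. Ronchetti, E.; Trojani, F. Robust inference with GMM estimators. *J. Econom.* **2001**, *101*, 37–69.
7. Kitamura, Y.; Otsu, T.; Evdokimov, K. Robustness, infinitesimal neighborhoods, and moment restrictions. *Econometrica* **2013**, *81*, 1185–1201.
8. Čížek, P. Generalized method of trimmed moments. *J. Stat. Plan. Inference* **2016**, *171*, 63–78.
9. Rohatgi, D.; Syrgkanis, V. Robust generalized method of moments: A finite sample viewpoint. *arXiv* **2021**, arXiv:2110.03070.
10. Forneron, J.-J. Occasionally misspecified. *arXiv* **2023**, arXiv:2312.05342.
11. Lugosi, G.; Mendelson, S. Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Stat.* **2021**, *49*, 393–410.
12. Oliveira, R.I.; Orenstein, P.; Rico, Z.F. Finite-sample properties of the trimmed mean. *arXiv* **2025**, arXiv:2501.03694.
13. Dang, T.; Lee, J.C.H.; Song, M.; Valiant, P. Optimality in mean estimation: Beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. *arXiv* **2023**, arXiv:2311.12784.
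14. van Parys, B.P.G.; Zwart, B. Optimal estimators for heavy-tailed mean estimation via convex analysis. *arXiv* **2026**, arXiv:2606.27899.
15. Huber, P.J. Robust confidence limits. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **1968**, *10*, 269–278.
16. Rieder, H. *Robust Asymptotic Statistics*; Springer: New York, NY, USA, 1994.
17. Donoho, D.L. Statistical estimation and optimal recovery. *Ann. Stat.* **1994**, *22*, 238–270.
18. Armstrong, T.B.; Kolesár, M. Sensitivity analysis using approximate moment condition models. *Quant. Econ.* **2021**, *12*, 77–108.
19. Horowitz, J.L.; Manski, C.F. Identification and robustness with contaminated and corrupted data. *Econometrica* **1995**, *63*, 281–302.
20. Broderick, T.; Giordano, R.; Meager, R. An automatic finite-sample robustness metric: When can dropping a little data make a big difference? *arXiv* **2020**, arXiv:2011.14999.
21. Rockafellar, R.T.; Uryasev, S. Conditional value-at-risk for general loss distributions. *J. Bank. Financ.* **2002**, *26*, 1443–1471.
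22. Bahadur, R.R.; Savage, L.J. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Stat.* **1956**, *27*, 1115–1122.
23. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
24. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
25. Nazarov, F.; Sodin, M.; Volberg, A. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Math. J.* **2003**, *14*, 351–366.
26. Fradelizi, M. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.* **2009**, *14*, 2068–2090.
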